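# A Short Convergence Proof for Federated Adam with Gradient Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

`FAdamGC` is a federated optimizer in which each client corrects its gradient for drift before forming Adam's moments. Its main convergence theorem asserts a non-convex rate with linear speedup. As printed, that theorem is false: it prescribes a step size of order at most $1/T$, so the iterates travel a bounded distance in $T$ rounds. We repair the step size and give a short, self-contained proof of the asserted bound. The proof covers all $\beta_1,\beta_2\in[0,1)$, any number of local steps, partial participation, and selective tracking. Its key idea is that the bias caused by inaccurate corrections evolves like a momentum buffer, so one change of variables removes it. The constant in the bound depends on the dimension, the tracking fraction, and the range of the adaptive scaling. We show that no choice of step sizes can remove any of these dependences.

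## 1 Introduction

In federated learning (FL), clients with different data pull a shared model in different directions. Control variates counter this drift for SGD (Karimireddy et al., 2020). E. Chen et al. (2025) combined them with Adam (Kingma & Ba, 2015) by correcting each gradient before it enters the moment estimates. Their Theorem 5.4, which we call *the original theorem*, claims that the resulting algorithm, `FAdamGC`, has rate $\mathcal O(1/\sqrt{SKT})$ with $S$ clients per round, $K$ local steps, and $T$ rounds. We address two questions:

1. *In what form is this guarantee **true**?*
2. *Can it be proved **without following the moment estimates through the local steps**?*

**Key Challenges.** Every client has its own adaptive scaling, so corrections that sum to zero no longer cancel once they are scaled. The corrections also contain old gradient noise, which is reused over several rounds and is correlated with the current model.

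**Our Contributions.**

- We refute the original theorem as printed, using a one-dimensional convex loss (Proposition 5.3).
- We prove its bound after changing the prescribed product of the step sizes (Theorem 5.4). The proof consists of two identities, one descent inequality, and one elementary lemma (Appendix A).
- We show that the remaining qualifications in our statement are necessary (Proposition 5.5). The convergence proof does not use these examples.

## 2 Related Works

**Drift Compensation.** The closest work is the original proof (E. Chen et al., 2025, Appendix A), which we compare with ours in Sec. 5. A revision of that paper, *Correcting Before Adapting*, studies a different algorithm whose first moments persist across rounds. Its headline rate for the Adam family is $\mathcal O(\sqrt{\log(T+2)/T})$, with $\beta_1$ chosen from $T$. We keep the original algorithm and allow any fixed $\beta_1$. Our estimate of the tracking error is a version of the control-lag recursion for `SCAFFOLD` (Karimireddy et al., 2020). Mangold et al. (2025) study the noise in `SCAFFOLD`'s control variates for strongly convex losses by Markov chain methods.

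**Adaptive Optimizers and Momentum.** The running maximum in `FAdamGC` comes from AMSGrad (Reddi et al., 2018). Telescoping the changes of a monotone scaling is standard (X. Chen et al., 2019). Uncorrected local AMSGrad can diverge when clients use different scalings (X. Chen et al., 2021), and both that work and Sun et al. (2023) share second moments among clients. Freezing the scaling for a round and summing the momentum weights also appear in Sun & Tao (2026). Our change of variables is the one used for heavy-ball momentum by Ghadimi et al. (2015) and Yang et al. (2016). What we add is the observation that it applies to the correction bias under unshared scalings.

## 3 Background and Preliminaries

**System Model.** The objective is $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, with $f\ge f^*$. The initial model is $x^1$, and $\mathcal F=f(x^1)-f^*>0$. Norms are Euclidean for vectors and spectral for matrices. A bar denotes an average over all $n$ clients.

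**The FAdamGC Algorithm.** Fix $\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$. Client $i$ stores a tracker, initially $y_i^1=\nabla f_i(x^1)$, and vectors $v_i,\hat v_i$, initially zero. In round $t$, the server draws a uniform set $\mathcal S^t$ of $S$ clients and a uniform subset $\widetilde{\mathcal S}^t\subseteq\mathcal S^t$ of size $\widetilde S\ge1$, independently of the past.

Each $i\in\mathcal S^t$ starts from $x_i^{t,1}=x^t$ and $m_i^{t,0}=0$. For $k=1,\dots,K$, it draws a stochastic gradient $g_i^{t,k}$ at $x_i^{t,k}$ and computes, coordinatewise,

$$
\begin{aligned}
\hat g_i^{t,k}&=g_i^{t,k}+\bar y^t-y_i^t, &
m_i^{t,k}&=\beta_1m_i^{t,k-1}+(1-\beta_1)\hat g_i^{t,k},\\
v_i&\leftarrow\beta_2v_i+(1-\beta_2)(\hat g_i^{t,k})^2, &
\hat v_i&\leftarrow\max(\hat v_i,v_i),\\
x_i^{t,k+1}&=x_i^{t,k}-\eta_l\,m_i^{t,k}/(\sqrt{\hat v_i}+\epsilon).
\end{aligned}
$$

Clients in $\widetilde{\mathcal S}^t$ refresh their trackers to $y_i^{t+1}=\frac1K\sum_k g_i^{t,k}$. All other trackers are unchanged. The server sets

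$$x^{t+1}=x^t+\frac{\eta_g}{S}\sum_{i\in\mathcal S^t}(x_i^{t,K+1}-x^t).$$

The original pseudocode does not specify $\hat v_i$ at the start of a round. We retain it between rounds, as in AMSGrad. By Proposition 5.5, resetting it would make the claimed bound false for all step sizes.

## 4 Design of the Proof

### 4.1 Motivation and Challenges

**Why Does the Correction Not Cancel?** Let $e_i^t=y_i^t-\nabla f_i(x^t)$ be the tracking error. Up to fresh noise and local movement, client $i$ feeds $\nabla f(x^t)+\bar e^t-e_i^t$ to its optimizer. If the optimizer scales this vector by a positive diagonal matrix $P_i^t$, the server's direction has the bias

$$b^t=\frac1n\sum_iP_i^t(\bar e^t-e_i^t).$$

This vanishes when all $P_i^t$ agree, but not in general. The original proof discards the scaled corrections between its equations (17) and (18), although their denominators depend on the client. Simply bounding $\|b^t\|$ is not enough either, because the noise stored in the trackers does not decay with $T$.

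### 4.2 The Bias as a Momentum Buffer

**Key Idea.** A fraction $p=\widetilde S/n$ of the trackers is refreshed in each round. Up to centered noise and small remainders, we will therefore find

$$x^{t+1}\approx x^t-\gamma\big(Q^t\nabla f(x^t)+b^t\big),\qquad b^{t+1}\approx(1-p)b^t,$$

where $\gamma$ is the effective step size and $Q^t$ is positive definite. The bias cancels in the update of $z^t=x^t-(\gamma/p)b^t$, and the usual SGD argument applies to $z^t$. Appendix A makes both relations exact.

## 5 Convergence Analysis

We use the assumptions of the original theorem, with the sampling model made explicit.

**Assumption 5.1** (Smoothness and Noise). Each $\nabla f_i$ is $L$-Lipschitz. Every gradient query uses a fresh independent sample. Given the past, the noise $\zeta_i^{t,k}=g_i^{t,k}-\nabla f_i(x_i^{t,k})$ has mean zero and second moment at most $\sigma^2$.

**Assumption 5.2** (Bounded Gradient). At every point, the stochastic gradients have norm at most $G$.

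The original theorem prescribes

$$\eta_g\eta_l=\min\left\{\frac{(1-\beta_1)\beta_1}{8(G+\epsilon)KL},\ \frac{(1-\beta_1)\beta_1}{12(G+\epsilon)TL},\ \frac{(G+\epsilon)\sqrt{\mathcal FS}}{(1-\beta_1)\beta_1\sigma\sqrt{TKL}}\right\},\qquad \eta_l\le\frac{(1-\beta_1)\beta_1\epsilon}{40(G+\epsilon)TL}, \tag{1}$$

and asserts that $X^2:=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|^2$ satisfies

$$X^2=\mathcal O\left(\sqrt{\frac{L\mathcal F\sigma^2}{SKT}}+\frac{L\mathcal F}{T}+\frac{KG^6}{\epsilon^2T}+\frac{K(\sigma^2+(1+\epsilon^2)G^2)}{\epsilon^2T}\right). \tag{2}$$

**Proposition 5.3.** *Under (1), the bound (2) is false, even if its constant may depend on everything except $T$.*

*Proof.* Let $h$ be the Huber function, with $h(0)=0$ and $h'(x)=\max\{-1,\min\{x,1\}\}$. Take $n=d=K=1$, $f=h$, $x^1=2$, exact gradients, and $L=G=\sigma=\epsilon=1$. Each round moves the model by at most $\eta_g\eta_l\le1/(96T)$. Hence $x^t\ge1$ for all $t\le T$, and $X^2=1$. The right side of (2) tends to zero. $\square$

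**Remark.** Reading $T$ as $\sqrt T$ in the second entry of (1) does not rescue (2). With $n=S=\widetilde S=T$ copies of this client, $X^2\ge T^{-1/2}$, while (2) would give $\mathcal O(1/T)$.

For the repaired theorem, put

$$p=\frac{\widetilde S}{n},\qquad \kappa=\frac{3G+\epsilon}{(1-\beta_1)\epsilon},\qquad \gamma=\frac{K\eta_g\eta_l}{\epsilon},\qquad s=\frac{\sigma}{\sqrt{\widetilde SK}},\qquad \rho=\frac{3K\eta_lLG}{\epsilon}.$$

The symbol $\lesssim$ hides only absolute constants.

**Theorem 5.4.** *Let Assumptions 5.1 and 5.2 hold, and let $\beta_1,\beta_2\in[0,1)$. For all positive step sizes with $\gamma\le p/(32\kappa L)$,*

$$X^2\lesssim\kappa\left(\frac{\mathcal F}{\gamma T}+L\gamma s^2\right)+\kappa^2\left(\frac{L^2\gamma^2s^2}{p^2}+\frac{dG^2}{p^2T}+\rho^2\right). \tag{3}$$

*In particular, if*

$$\eta_g\eta_l=\min\left\{\frac{p\epsilon}{32\kappa KL},\ \frac{\epsilon\sqrt{\mathcal F\widetilde S}}{\sigma\sqrt{TKL}}\right\},\qquad \eta_l\le\frac{(1-\beta_1)\epsilon}{40(G+\epsilon)TL}, \tag{4}$$

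*then for every $T\ge1$,*

$$X^2\lesssim\kappa\sqrt{\frac{L\mathcal F\sigma^2}{\widetilde SKT}}+\frac{\kappa^2(L\mathcal F+dG^2)}{p^2T}+\frac{K(1+\epsilon^2)G^2}{\epsilon^2T}. \tag{5}$$

*Consequently, (2) holds with a constant depending only on $\kappa$, $p$, and $d$.*

**Novelty in the Proof.** The original argument controls local movement through coupled recursions for the iterates and the normalized moments. Ours needs no recursion over local steps, and uses only that $\hat v_i$ is bounded and nondecreasing. All errors are measured in one norm, averaged over both rounds and randomness. Each recursion over rounds then reduces to a triangle inequality.

Table 1: Comparison of the two arguments.

| Ingredient | Original proof | This proof |
|---|---|---|
| Local movement | Two coupled recursions | $K$ times the maximum step length |
| Restriction on $\beta_1$ | $1-\beta_1<\epsilon^2/(16KL^2)$, inside its Lemma A.1 | None |
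| Update rule for $v_i$ | Expanded, producing a $G^6$ term | Used only for boundedness |
| Scaled corrections | Discarded | Removed by a change of variables |

**Remark.** The condition on $\eta_l$ in (4) admits every value allowed by (1). The leading term of (5) is free of $d$ and $n$. It gives linear speedup in $SK$ whenever $\widetilde S$ is a fixed fraction of $S$. A factor like $\kappa$ is already suppressed in the original derivation, as the last term of its equation (23) shows.

The next result, proved in Appendix B, shows that the qualifications in Theorem 5.4 cannot be dropped.

**Proposition 5.5.** *The following hold under Assumptions 5.1 and 5.2, however the step sizes are chosen.*

1. *If $\hat v_i$ is reset in each round, either to zero or to the stored $v_i$, then (2) fails on a fixed instance.*
2. *If $\hat v_i$ is retained, then (2) cannot hold with a constant depending on only two of $\kappa$, $p$, and $d$.*

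## 6 Conclusion

The rate claimed for `FAdamGC` fails under the printed step size and holds under a repaired one. Once the correction bias is recognized as a momentum buffer, the proof reduces to the descent argument for SGD. We do not claim that the powers of $\kappa$, $1/p$, and $d$ in (5) are optimal, and we do not treat the separate case $\epsilon=0$.

# Appendix

## A Theoretical Analysis for FAdamGC (Theorem 5.4)

For a random sequence $a=(a^t)$, define the norm

$$[\![a]\!]=\Big(\frac1T\sum_{t=1}^T\mathbb E\|a^t\|^2\Big)^{1/2},$$

so that $X=[\![\nabla f(x)]\!]$. Let $\mathbb E_t$ condition on everything before the clients of round $t$ are drawn. Put $\lambda=L\gamma/p$, and note that $L\gamma\le\lambda\le1/(32\kappa)$ and $\kappa\ge1$.

Gradients and trackers have norm at most $G$. Thus $\|e_i^t\|\le2G$, the vectors $\hat g_i^{t,k}$ and $m_i^{t,k}$ have norm at most $3G$, and the entries of $\hat v_i$ are at most $9G^2$. Each local step has length at most $3\eta_lG/\epsilon$, so

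$$\|\nabla f_i(x_i^{t,k})-\nabla f_i(x^t)\|\le\rho. \tag{6}$$

Let $H_i^t=\epsilon\,\mathrm{diag}(\sqrt{\hat v_i}+\epsilon)^{-1}$, evaluated at the start of round $t$. Its diagonal entries lie in $[\epsilon/(3G+\epsilon),1]$ and never increase. Hence $\delta^t=\frac1n\sum_i\|H_i^t-H_i^{t+1}\|$ is at most $1$. Bounding each norm by the trace gives $\sum_t\delta^t\le d$, and therefore

$$[\![\delta]\!]\le\sqrt{d/T}. \tag{7}$$

Summing the first moments gives $\sum_km_i^{t,k}=\sum_kw_k\hat g_i^{t,k}$, where $w_k=1-\beta_1^{K-k+1}\in[1-\beta_1,1]$. Define

$$P_i^t=\Big(\frac1K\sum_kw_k\Big)H_i^t,\qquad A_i^t=\bar P^t-P_i^t,\qquad b^t=\frac1n\sum_iP_i^t(\bar e^t-e_i^t)=\frac1n\sum_iA_i^te_i^t.$$

These quantities are determined before round $t$. They satisfy $\kappa^{-1}I\preceq P_i^t\preceq I$, $\|A_i^t\|\le1$, and $b^1=0$.

*Proof of Theorem 5.4.*

**Step 1: The model update.** Write $x^{t+1}=x^t-\gamma u^t$. Then $u^t$ is the average, over $i\in\mathcal S^t$ and $k$, of $m_i^{t,k}$ multiplied by a diagonal matrix between $H_i^{t+1}$ and $H_i^t$. Replacing these matrices by $H_i^t$ changes $u^t$ by at most $3Gn\delta^t/S\le3G\delta^t/p$. By (6), $\hat g_i^{t,k}$ is within $\rho$ of $\nabla f(x^t)+\bar e^t-e_i^t+\zeta_i^{t,k}$. Hence

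$$u^t=Q^t\nabla f(x^t)+b^t+M^t+r^t,\qquad \|r^t\|\le\rho+3G\delta^t/p, \tag{8}$$

where

$$Q^t=\frac1S\sum_{i\in\mathcal S^t}P_i^t,\qquad M^t=\frac1S\sum_{i\in\mathcal S^t}\Big(P_i^t(\bar e^t-e_i^t)+\frac1K\sum_kw_kH_i^t\zeta_i^{t,k}\Big)-b^t.$$

Uniform sampling and unbiased noise give $\mathbb E_tM^t=0$.

**Step 2: The bias update.** Let $\tilde e_i^t=y_i^{t+1}-\nabla f_i(x^t)$. For $i\notin\widetilde{\mathcal S}^t$, this equals $e_i^t$. For $i\in\widetilde{\mathcal S}^t$, it is within $\rho$ of $\zeta_i^t:=\frac1K\sum_k\zeta_i^{t,k}$. Smoothness gives

$$\|e_i^{t+1}-\tilde e_i^t\|\le L\gamma\|u^t\|. \tag{9}$$

In $b^{t+1}=\frac1n\sum_iA_i^{t+1}e_i^{t+1}$, first replace $A_i^{t+1}$ by $A_i^t$, at a cost of at most $2\delta^t\cdot2G$. Then replace $e_i^{t+1}$ by $\tilde e_i^t$, at a cost of at most $L\gamma\|u^t\|$. The result is within $p\rho$ of $b^t+\frac1n\sum_{i\in\widetilde{\mathcal S}^t}A_i^t(\zeta_i^t-e_i^t)$. Thus

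$$b^{t+1}=(1-p)b^t+p(\widetilde M^t+\tilde r^t),\qquad \|\tilde r^t\|\le\rho+4G\delta^t/p+\lambda\|u^t\|, \tag{10}$$

where

$$\widetilde M^t=b^t+\frac1{\widetilde S}\sum_{i\in\widetilde{\mathcal S}^t}A_i^t(\zeta_i^t-e_i^t),\qquad \mathbb E_t\widetilde M^t=0.$$

**Step 3: Descent.** Set $z^t=x^t-(\gamma/p)b^t$, so that $z^1=x^1$. By (8) and (10),

$$z^{t+1}=z^t-\gamma\big(Q^t\nabla f(x^t)+M^t+\widetilde M^t+r^t+\tilde r^t\big).$$

Define the finite quantities

$$R_0=\rho+\frac{4G}{p}\sqrt{\frac dT},\qquad R=R_0+2\lambda\max\{[\![u]\!],[\![b]\!]\}.$$

Lemma A.1 below shows that each remainder has norm at most $R$ and each centered term has norm at most $2s+R$.

Sum the smoothness inequality $f(z^{t+1})\le f(z^t)+\langle\nabla f(z^t),z^{t+1}-z^t\rangle+\frac L2\|z^{t+1}-z^t\|^2$ over $t$ and take expectations. Since $z^t$ is determined before round $t$, the centered terms drop out of the inner product:

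$$\frac1T\sum_t\mathbb E\big\langle\nabla f(z^t),\,Q^t\nabla f(x^t)+r^t+\tilde r^t\big\rangle\le\frac{\mathcal F}{\gamma T}+\frac{L\gamma}{2}(X+4s+4R)^2. \tag{11}$$

We have $\kappa^{-1}I\preceq Q^t\preceq I$ and $[\![\nabla f(z)-\nabla f(x)]\!]\le\lambda[\![b]\!]\le R/2$. By the Cauchy–Schwarz and Young inequalities, the left side of (11) is at least

$$\frac{X^2}{\kappa}-2RX-\frac R2(X+2R)\ \ge\ \frac{3X^2}{4\kappa}-\frac{29}{4}\kappa R^2.$$

Since $L\gamma\le1/(32\kappa)$, the last term of (11) is at most $X^2/(4\kappa)+24L\gamma s^2+\frac34\kappa R^2$. Therefore

$$X^2\le B^2+16\kappa^2R^2,\qquad\text{where } B^2=\frac{2\kappa\mathcal F}{\gamma T}+48\kappa L\gamma s^2.$$

Lemma A.1(iii) and $16\kappa\lambda\le\frac12$ now give

$$X\le B+4\kappa R\le B+8\kappa R_0+64\kappa\lambda s+X/2.$$

Rearranging and squaring proves (3).

**Step 4: Step sizes.** Under (4), $\gamma=\min\{p/(32\kappa L),\sqrt{\mathcal F/(Ls^2T)}\}$. Hence

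$$\frac{\mathcal F}{\gamma T}+L\gamma s^2\le\frac{32\kappa L\mathcal F}{pT}+2\sqrt{\frac{L\mathcal Fs^2}{T}},\qquad L^2\gamma^2s^2\le\frac{L\mathcal F}{T},\qquad \kappa\rho\le\frac{KG}{\epsilon T}.$$

If $K\le T$, substitution in (3) gives (5). If $K>T$, then $X^2\le G^2\le KG^2/T$ gives (5) directly. Finally, (2) follows from $\widetilde S\ge pS$ and $G^2\le K(1+\epsilon^2)G^2/\epsilon^2$. $\square$

**Lemma A.1.** *The terms in (8) and (10) satisfy*

$$\text{(i) }\ [\![r]\!],[\![\tilde r]\!]\le R,\qquad \text{(ii) }\ [\![M]\!],[\![\widetilde M]\!]\le2s+R,\qquad \text{(iii) }\ R\le2R_0+4\lambda X+16\lambda s.$$

*Proof.* Part (i) follows from (7), (8), and (10). For the other parts, note that a sequence with $a^1=0$ satisfies $[\![a]\!]\le[\![(a^{t+1})_t]\!]$.

(ii) Write $\|e^t\|^2=\frac1n\sum_i\|e_i^t\|^2$, and likewise for $\tilde e^t$. Given the past and the two sampled sets, the noises $\zeta_i^{t,k}$ are centered and pairwise uncorrelated. Also, the mean of $j$ vectors sampled uniformly without replacement has variance at most $1/j$ times the population mean square. Applying these facts to the noise and sampling parts of $M^t$ and $\widetilde M^t$ gives

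$$[\![M]\!],[\![\widetilde M]\!]\le s+[\![e]\!]/\sqrt{\widetilde S}. \tag{12}$$

Put $\nu=\sigma/\sqrt K+\rho$. Each tracker is refreshed with probability $p$, so $[\![\tilde e]\!]^2\le(1-p)[\![e]\!]^2+p\nu^2$. Suppose that $[\![e]\!]=\nu+a$ with $a>0$. Then (9), $e^1=0$, and the triangle inequality in $\mathbb R^2$ give

$$\nu+a\le\sqrt{(1-p)(\nu+a)^2+p\nu^2}+L\gamma[\![u]\!]\le\nu+\sqrt{1-p}\,a+L\gamma[\![u]\!].$$

Since $\sqrt{1-p}\le1-p/2$, we get $a\le2\lambda[\![u]\!]$. In all cases, therefore, $[\![e]\!]\le\sigma/\sqrt K+R$, and (12) gives (ii).

(iii) By (10) and $b^1=0$, we have $[\![b]\!]\le(1-p)[\![b]\!]+p(2s+2R)$, so $[\![b]\!]\le2s+2R$. Then (8) gives $[\![u]\!]\le X+4s+4R$. Hence $R\le R_0+2\lambda(X+4s+4R)$, and $8\lambda\le\frac12$ yields (iii). $\square$

## B Necessity of the Qualifications (Proposition 5.5)

All examples use $K=1$, $S=n$, $\beta_1=\frac12$, and $\beta_2=0$. With $\eta=\eta_g\eta_l/2$, the update is

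$$x^{t+1}=x^t-\eta\Delta^t,\qquad \Delta^t=\frac1n\sum_i\frac{\hat g_i^{t,1}}{\sqrt{\hat v_i}+\epsilon},$$

and every coordinate of $\Delta^t$ lies in $[-1,1]$. We use the Huber function $h$ from Proposition 5.3, and take $\sigma=1$ when gradients are exact. Let $\xi$ equal $2$ with probability $\frac13$ and $-1$ otherwise. Then $\mathbb E\xi=0$, whereas $\mathbb E[\xi/(|\xi|+1)]=-\frac19$.

The use of skewed gradients follows Reddi et al. (2018) and, across clients, X. Chen et al. (2021). This particular law also appears in Heilman & Mohanty (2026). The last example borrows the device of revealing one coordinate at a time from oracle lower bounds (Arjevani et al., 2023).

**Resetting the Maximum.** Take $n=d=1$, $f=h$, $x^1=1$, $\epsilon=A$, and stochastic gradients $h'(x^t)+A\xi_t$ with independent copies $\xi_t$ of $\xi$. Under the two reset rules, $\Delta^t$ for $t\ge2$ is uniformly within $\mathcal O(1/A)$ of

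$$\frac{\xi_t}{|\xi_t|+1}\qquad\text{or}\qquad\frac{\xi_t}{\max\{|\xi_t|,|\xi_{t-1}|\}+1},$$

respectively. Their means are $-\frac19$ and $-\frac2{27}$. Fix $A$ so that the error is at most $\frac1{27}$. Apply the strong law of large numbers separately to even and odd $t$. It gives an almost surely finite time, not depending on $\eta$, after which $\sum_{j<t}\Delta^j<0$ and so $x^t>1$. Thus $X^2\to1$ uniformly in $\eta$.

**Dependence on $\kappa$.** Take $n=1$, $d=2$, $\epsilon=1$, and exact gradients. For $A\ge1$ and $\ell=5+4T/A$, let

$$f(x)=h(x_1)+\phi(x_2),\qquad \phi'(x)=h'(x)+\min\{(x-\ell)_+,A-1\},\qquad x^1=(1,\ell+A).$$

Here $L=1$, $G=A+1$, and $\mathcal F=4T/A+\mathcal O(A^2)$. From the first step on, $\sqrt{\hat v}=(1,A)$.

If $\eta\ge4$, the first coordinate alternates between $1$ and $1-\eta/2\le-1$. If $\eta<4$, the second coordinate moves by at most $4$ per round, and by at most $4/A$ once it is below $\ell$. It therefore stays at least $1$. In both cases $X^2\ge1$. As $T\to\infty$, the expression in (2) tends to $2/\sqrt A+4/A$, which is arbitrarily small for large $A$.

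**Dependence on $p$.** Take $d=\widetilde S=1$, $\epsilon=A$, $x^1=1$, exact gradients, and $n\ge AT$ divisible by $3$. Let

$$f_i'(x)=h'(x)+Ac_i\psi(x),\qquad \psi(x)=\min\{1,2|x-1|\},$$

where $c_i=2$ for a third of the clients and $c_i=-1$ for the rest. Then $f'=h'$, and all trackers start at $1$. At most a fraction $1/A$ of them is ever refreshed. Every other client therefore has $\hat g_i^{t,1}=Ac_i\psi(x^t)+\mathcal O(1)$ throughout.

Whenever $|x^t|\le\frac12$, these clients have $\sqrt{\hat v_i}=A|c_i|+\mathcal O(1)$. In such rounds $\Delta^t=-\frac19+\mathcal O(1/A)\le-\frac1{10}$, for a large fixed $A$. If $t$ is the last such round and $N$ such rounds precede it, then

$$0>x^t-1\ge\eta\big(N/10-(T-N)\big),$$

so $N<10T/11$. Hence $X^2\ge\frac14(\frac1{11}-\frac1T)$, which also holds if there is no such round. The expression in (2) tends to zero, with $\kappa$ and $d$ fixed.

**Dependence on $d$.** Take $\widetilde S=n$, $d=T+1$, $\epsilon=1$, $f_i(x)=h(\|x\|)$, and $x^1=(1,0,\dots,0)$. At $x$, the oracle adds a fresh copy of $\xi$ to the gradient coordinate following the last nonzero coordinate of $x$, if there is one. Assumptions 5.1 and 5.2, which do not require the noise to vary continuously with $x$, hold with $L=1$, $G=3$, and $\sigma^2=2$.

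Choose $n\ge T$ so large that, with probability at least $\frac12$, the client average of $\xi/(|\xi|+1)$ is at most $-\frac1{10}$ in all $T$ rounds. On this event, induction shows that coordinate $t+1$ of the model and of all stored vectors is zero before round $t$, and that $x^{t+1}_{t+1}\ge\eta/10$. Also, the first coordinate stays at least $\frac12$ for at least $\min\{T,1/(2\eta)\}$ rounds. Hence

$$X^2\gtrsim\max\Big\{\min(1,\eta^2),\ \min\Big(1,\frac1{\eta T}\Big)\Big\}\ge T^{-2/3}.$$

The expression in (2) is $\mathcal O(1/T)$, with $\kappa$ and $p$ fixed. $\square$
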